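# OPTIMAL CONTROL PROBLEMS WITH FINITELY MANY CONTROL VALUES: SHARP INTERIOR DECAY, JORDAN BLOCKS AND DIOPHANTINE FREQUENCIES

Claude

*Autonomous unpublished manuscript*

We determine how fast optimal solutions approach a steady state when only finitely many control values are available. The systems are smooth, control-affine and finite-dimensional, with a stabilizable linearization and a quadratic tracking term. The steady control is the only control value of zero cost and is interior to the convex hull of the control set. Controls are understood in the relaxed sense.

Without terminal constraints, the contribution of $[T/2,T]$ to the objective is exponentially small if the linearization has no imaginary eigenvalue. Otherwise its exact order, in the worst case over initial states near the steady state, is $T^{1-2N}$, where $N$ is the size of the smallest Jordan block on the imaginary axis.

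If the steady state is prescribed at the terminal time, or the horizon is infinite, the rate can be arithmetic. Let the system have one input, and let its linearization consist of $d\ge2$ undamped oscillators with rationally independent frequencies. Then the cost after time $t$ is $O(t^{-1-2/\tau})$, uniformly in large horizons and small initial states, if and only if the frequencies are Diophantine with exponent $\tau$. For almost all frequencies, every infinite-horizon solution of finite cost decays either at least exponentially or with one of the exponents $3,\,2,\,5/3,\dots,(d+1)/(d-1)$.

**Keywords:** optimal control, turnpike property, interior decay, switching constraints, sparse control, Diophantine approximation.

## 1. Introduction

Turnpike theory, which originates in economics (Dorfman *et al.*, 1958), asks how close long optimal processes stay to an optimal steady state. For smooth problems with strongly convex control costs, controllability and observability typically make the distance exponentially small (Porretta and Zuazua, 2013; Trélat and Zuazua, 2015). Gugat (2021) introduced the turnpike property with interior decay. Gugat and Lazar (2023) derived it for problems without terminal constraints from strict dissipativity and a cheap control condition. They bound the contribution of $[T/2,T]$ by $C/T$, and then by every negative power of $T$. Cheap control is also the basis of the exponential estimates of Gugat *et al.* (2026).

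Gugat and Lazar point out that their framework admits finite control sets. Such sets describe valves, switches and thrusters, and the smooth theory does not apply to them. However, for the systems considered here the quadratic cheap control condition holds only if the uncontrolled linearization is already exponentially stable (Remark 1). The rate of decay is therefore left open whenever the control is needed.

Several results touch on this question. Turnpikes with integer constraints are studied by Gugat and Hante (2019) and, in discrete time, by Faulwasser and Murray (2020). Relaxing a finite control set produces a control cost of $L^1$ type. For such costs, Kalise *et al.* (2017) treat infinite horizons, and Casas and Kunisch (2017) show that optimal controls of stable parabolic equations vanish after a finite time. Esteve-Yagüe and Geshkovski (2023) obtain an estimate of order $1/T$ for dynamics that are homogeneous in the control.

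Polynomial turnpike rates are known for weakly observable infinite-dimensional systems (Han and Zuazua, 2022; Zuyev and Trélat, 2026). In that setting arithmetic can enter through the observability inequality (Dáger and Zuazua, 2006). Equidistribution of phases is used for time-optimal control by Fedorov and Ovseevich (2016) and Dalin *et al.* (2026).

We find the sharp rates for nonlinear finite-dimensional systems. Theorem 1 settles the worst-case interior decay without terminal constraints, under the assumptions (A1) and (A2) below. Theorems 2 and 3 concern undamped oscillators that share one input. There a uniform turnpike estimate, for a prescribed terminal state or an infinite horizon, is *equivalent* to the Diophantine condition of KAM theory. The system is controllable, so the slow decay is not caused by weak observability. It occurs because it pays to wait until a single pulse damps all the oscillators at once. To our knowledge, neither the classification by Jordan blocks nor this equivalence has appeared before.

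Section 1.1 defines the problem. Section 2 provides a substitute for the cheap control condition. Section 3 contains the turnpike results and their proofs, and Section 4 gives examples.

**1.1. Definition of the optimal control problem.** Let $f:\mathbb R^n\to\mathbb R^n$ and $G:\mathbb R^n\to\mathbb R^{n\times m}$ be smooth, with $f(0)=0$. Consider
$$y'=f(y)+G(y)u,\qquad y(0)=y_0. \tag{1}$$
The desired steady pair is $(0,0)$. Put $A=Df(0)$ and $B=G(0)$. We assume throughout:

**(A1)** The control set $U\subset\mathbb R^m$ is finite, $0\in U$, and $0$ is interior to $\operatorname{conv}U$. The control cost $\gamma:U\to[0,\infty)$ vanishes exactly at $0$.

**(A2)** The pair $(A,B)$ is stabilizable.

The switching problem is to minimize $\int_0^T(\frac12|y|^2+\gamma(u))\,dt$ over $U$-valued controls. Since minimizing sequences may chatter, we use its relaxation. Let $\ell$ be the largest convex function on $\operatorname{conv}U$ with $\ell\le\gamma$ on $U$. It is piecewise affine, and
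$$\kappa|u|\le\ell(u)\le C|u|,\qquad \kappa:=\min_{u\in U\setminus\{0\}}\gamma(u)/|u|. \tag{2}$$
For $T\in(0,\infty]$ define
$$P(T,y_0):\quad\min\int_0^T\Big(\tfrac12|y|^2+\ell(u)\Big)dt\quad\text{subject to (1) and }u(t)\in\operatorname{conv}U,$$
with optimal value $v_T(y_0)$. Adding the constraint $y(T)=0$ gives the problem $P_0(T,y_0)$. We set $P_0(\infty,y_0)=P(\infty,y_0)$.

For finite $T$, the switching problem also has the infimum $v_T(y_0)$ (Warga, 1972), so every optimal switching control solves $P(T,y_0)$. If $U=\{-1,0,1\}^m$ and $\gamma(u)=|u|^2$, then $\ell(u)=\sum_i|u_i|$. Sparse control problems are thus included.

We use Pontryagin's maximum principle (for $T=\infty$, see Halkin, 1974). Every optimal pair has a multiplier $(\lambda,p)\ne0$, with $\lambda\ge0$, such that
$$p'=-\big(D_y(f+Gu)\big)^{\top}p+\lambda y.$$
Moreover, the quantity
$$H=\max_{v\in\operatorname{conv}U}\Big\{\langle p,f(y)+G(y)v\rangle-\lambda\big(\tfrac12|y|^2+\ell(v)\big)\Big\} \tag{3}$$
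is constant in time, and $u(t)$ attains the maximum almost everywhere. For $P(T,y_0)$ with finite $T$ we have $\lambda=1$ and $p(T)=0$.

The letters $c,C$ denote positive constants. Unless stated otherwise, they do not depend on the horizon, the initial state or the optimal pair.

## 2. Interior decay and a substitute for cheap control

For an optimal pair write
$$w(t)=\tfrac12|y(t)|^2+\ell(u(t)),\qquad W(t)=\int_t^Tw(s)\,ds.$$

**Definition 1.** For finite $T$, the *interior decay* is the decay of $W(T/2)$ as $T\to\infty$. For $T=\infty$, the *decay exponent* of an optimal pair is $\sup\{\beta:W(t)=O(t^{-\beta})\}$.

The first lemma compares the cost with a functional that involves only $A$. For a locally absolutely continuous path $\eta$ on $[0,L]$, where $1\le L\le\infty$, put
$$\Psi(\eta)=\|\eta\|_2^2+\|\eta'-A\eta\|_1 .$$
The norms are those of $L^2(0,L)$ and $L^1(0,L)$. Variation of constants on unit intervals gives
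$$\sup|\eta|\le C\big(\|\eta\|_2+\|\eta'-A\eta\|_1\big). \tag{4}$$

**Lemma 1.** *There is $\varepsilon_0>0$, independent of $L$, with the following properties.*

*(i) If $\Psi(\eta)\le\varepsilon_0$, then $v_L(\eta(0))\le C\Psi(\eta)$.*

*(ii) If an admissible pair on $[0,L]$ has $|y(0)|\le\frac12$ and cost $J\le\varepsilon_0$, then $\Psi(y)\le CJ$ and $\sup|y|\le C\sqrt J$.*

*Proof.* (i) Choose $F$ such that $A+BF$ is Hurwitz. Solve (1) with $y_0=\eta(0)$ and $u=F\delta$, where $\delta=y-\eta$. By (4), $\eta$ is uniformly small. As long as $\delta$ is small, $u$ is admissible and
$$\delta'=(A+BF)\delta-(\eta'-A\eta)+O(|\eta|^2+|\delta|^2).$$
In a Lyapunov norm for $A+BF$ this yields
$$|\delta|'\le-c|\delta|+C|\eta'-A\eta|+C|\eta|^2.$$
Hence $\delta$ stays small, and $\sup|\delta|+\|\delta\|_1\le C\Psi(\eta)$. Now use (2).

(ii) The speed is bounded on the unit ball, so passing from $|y|=\frac12$ to $|y|=1$ costs a fixed positive amount. Therefore $|y|\le1$. It follows that $|y'-Ay|\le C(|y|^2+|u|)$, and (2) and (4) finish the proof. ■

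The path $\eta(t)=\max(1-t,0)\,y_0$ shows that $v_\infty(y_0)\le C|y_0|$ for small $y_0$. From now on $r>0$ is sufficiently small. For $|y_0|\le r$ and $T\ge1$, the direct method gives a solution of $P(T,y_0)$. By Lemma 1 and the principle of optimality, every solution satisfies
$$W(0)\le C|y_0|,\qquad \sup|y|\le C\sqrt r,\qquad W(t)\le C|y(t)|. \tag{5}$$

**Remark 1.** With zero storage function, a quadratic comparison function and no additive constant, the cheap control condition of Gugat and Lazar (2023) reads $v_T(y_0)\le C|y_0|^2$ for all $T$. This forces $A$ to be Hurwitz.

Indeed, let $a^*A=\alpha a^*$ with $a\neq0$ and $\operatorname{Re}\alpha\ge0$. Lemma 1(ii) would give
$$|e^{-\alpha t}a^*y(t)-a^*y_0|\le C|y_0|^2.$$
Take for $y_0$ a small multiple of a vector that $a^*$ does not annihilate. Then $|y(t)|\ge c|y_0|$ on $[0,T]$, which is impossible for large $T$.

**Remark 2.** A pair of cost at most $M$ meets the ball $|y|\le r$ by the time $2M/r^2+1$, if the horizon is that long. Thus the decay estimates below extend to all optimal pairs of cost at most $M$, with constants depending on $M$.

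Suppose that $A$ has an eigenvalue on the imaginary axis, zero included. Let $N$ be the size of the *smallest* Jordan block that belongs to such an eigenvalue.

**Lemma 2.** *Let $4\le L<\infty$. If an admissible pair on $[0,L]$ has $|y(0)|\le\frac12$ and sufficiently small cost $J$, then*
$$v_\infty(y(0))\le C\big(J+L^{1/2-N}\sqrt J\big). \tag{6}$$

*Proof.* Put $h=y'-Ay$. By Lemma 1 it suffices to find a path $\eta$ with $\eta(0)=y(0)$ that vanishes for $t\ge L$ and satisfies
$$\|\eta\|_2\le C\|y\|_2,\qquad\|\eta'-A\eta\|_1\le C\big(\|h\|_1+L^{1/2-N}\|y\|_2\big). \tag{7}$$
We construct $\eta$ block by block in a complex Jordan basis, and take the real part at the end.

Consider a block whose eigenvalue is off the imaginary axis. Integrating forward or backward, we see that the corresponding component of $y$ is at most $Ce^{-cL}\sup|y|+C\|h\|_1$ on $[L/2,L/2+1]$. We cut it off linearly on this interval. Then (4) gives (7).

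Now consider a block of size $k\ge N$ with an imaginary eigenvalue $\alpha$. After multiplication by $e^{-\alpha t}$, its coordinates satisfy
$$y_j'=y_{j+1}+h_j\quad(1\le j\le k),\qquad y_{k+1}:=0.$$
Let $\chi(t)=\chi_0(t/L)$, where $\chi_0$ is smooth, equal to $1$ near $0$ and equal to $0$ near $1$. Define
$$\eta_j=\sum_{i=0}^{j-1}\binom{j-1}{i}\chi^{(i)}y_{j-i},\qquad1\le j\le k+1 .$$
Pascal's rule gives $\eta_j'=\eta_{j+1}+O(|h|)$ for $j\le k$. We use $(\eta_1,\dots,\eta_k)$ as the new path, so it remains to estimate $\|\eta_{k+1}\|_1$.

Let $\Pi$ be the polynomial of degree less than $k$ with $\Pi^{(j-1)}(0)=y_j(0)$. Then $|y_j-\Pi^{(j-1)}|\le CL^{k-j}\|h\|_1$. By scaling, $\sup|\Pi^{(j-1)}|\le CL^{1/2-j}\|\Pi\|_2$. Together these bounds imply
$$\sup|y_j|\le C\big(L^{1/2-j}\|y\|_2+L^{k-j}\|h\|_1\big).$$
Consequently,
$$\|\eta_{k+1}\|_1\le C\sum_{j=1}^kL^{j-k}\sup|y_j|\le C\big(L^{1/2-k}\|y\|_2+\|h\|_1\big).\qquad■$$

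Inequality (6) takes the place of the cheap control condition.

## 3. Turnpike results

**3.1. Problems without terminal constraints.**

**Theorem 1.** *Assume (A1) and (A2). Consider optimal pairs of $P(T,y_0)$ with $1\le T<\infty$ and $|y_0|\le r$.*

*(a) If $A$ has no eigenvalue on the imaginary axis, then $W(t)\le Ce^{-ct}$ for $0\le t\le T$.*

*(b) Otherwise $W(t)\le Ct^{1-2N}$ for $0<t\le T$. Moreover, for every large $T$ there is $y_0$ with $|y_0|\le r$ such that every optimal pair satisfies $W(T/2)\ge cT^{1-2N}$.*

*Proof.* (a) We show that the control switches off after a bounded time, as it does in the setting of Casas and Kunisch (2017).

Since $p(T)=0$, we have $H\le0$. By (3) and (A1), this gives $|B^\top p|\le C+C|y||p|$. Hence, with $F$ as in Lemma 1,
$$-p'=(A+BF)^\top p+O(1)+O\big((|y|+|u|)|p|\big).$$
By (5), $\sup|y|$ and $\|u\|_1$ are small. Backward integration in a Lyapunov norm gives $|p|\le C$.

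Thus $p'=-A^\top p+O(|y|+|u|)$. Since $A$ is hyperbolic and $p(T)=0$, we obtain
$$|p(t)|\le Ce^{-ct}+C\sqrt r.$$
After a fixed time $t_1$ we therefore have $|G(y)^\top p|<\kappa$, and (2) and (3) force $u=0$.

For $t\in[t_1,T]$, the exponential dichotomy of $A$ now yields
$$|y(t)|\le Ce^{-c(t-t_1)}+Ce^{-c(T-t)}+C\sqrt r\int_{t_1}^Te^{-c|t-s|}|y(s)|\,ds.$$
The integral can be absorbed after halving the rate $c$. Hence $|y(t)|\le Ce^{-ct}$ for $t\le T/2$. Finally, $W(t)\le W(t/2)\le C|y(t/2)|$.

(b) Apply Lemma 2 on $[t,t+L]\subset[0,T]$, where $J=W(t)-W(t+L)$. Since $W(t)\le v_\infty(y(t))$, there is $C_1>1$ such that
$$W(t+L)\le(1-1/C_1)\,W(t)+L^{1-2N}.$$
Choose an integer $M$ with $(1-1/C_1)^M\le2^{-2N}$, and apply this inequality $M$ times with $L=t/M$. For $4M\le t\le T/2$ we get
$$(2t)^{2N-1}W(2t)\le\tfrac12\,t^{2N-1}W(t)+C.$$
Since $W$ is bounded, the upper bound follows.

For the lower bound, let $x_1,\dots,x_N$ be the coordinate functionals of a Jordan block of size $N$ with an imaginary eigenvalue. Let $a$ be the real or the imaginary part of the last vector of its chain, chosen so that $x_N(a)\ne0$. Then
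$$|e^{tA}a|\le C(1+t)^{N-1},\qquad |x_1(e^{tA}a)|\ge ct^{N-1}\quad\text{for large }t.$$
Set $y_0=\varepsilon T^{1-2N}a$. Lemma 1(i) with $\eta=e^{tA}y_0$ gives $v_T(y_0)\le C\varepsilon^2T^{1-2N}$. By Lemma 1(ii) and variation of constants within the block, every optimal state satisfies
$$|x_1(y(t))-x_1(e^{tA}y_0)|\le C\varepsilon^2T^{-N}.$$
For a fixed small $\varepsilon$ and large $T$, it follows that $|y(t)|\ge c\varepsilon T^{-N}$ on $[T/2,T]$. Integration proves the claim. ■

**3.2. Undamped oscillators.** We now add the following assumption.

**(A3)** We have $m=1$ and $n=2d$ with $d\ge2$. The eigenvalues of $A$ are $\pm i\omega_1,\dots,\pm i\omega_d$, where the numbers $\omega_j>0$ are linearly independent over $\mathbb Q$.

Write $g=G$ and $b=g(0)$. Here $N=1$, so a free terminal state leads to the order $1/T$. Once the terminal state is prescribed, or the horizon is infinite, the rate depends on the frequencies.

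**Theorem 2.** *Assume (A1)–(A3). There is $T_0$ such that, for every $\tau>0$, the following statements are equivalent.*

*(i) There is $c>0$ such that $|\nu\cdot\omega|\ge c|\nu|^{-\tau}$ for all $\nu\in\mathbb Z^d\setminus\{0\}$.*

*(ii) There is $C$ such that all optimal pairs of $P_0(T,y_0)$ with $T_0\le T\le\infty$ and $|y_0|\le r$ satisfy*
$$W(t)\le C\,t^{-1-2/\tau},\qquad0<t<T. \tag{8}$$

*(iii) There is $C$ such that, for every $y_0$ in some neighborhood of $0$, at least one optimal pair of $P(\infty,y_0)$ satisfies (8).*

By Dirichlet's theorem, (i) requires $\tau\ge d-1$. Hence no uniform estimate is better than $t^{-(d+1)/(d-1)}$. For almost every $\omega$, (i) holds for all $\tau>d-1$. For Liouville vectors, which form a residual set, it holds for no $\tau$, and no uniform exponent greater than $1$ is possible.

The next theorem describes individual solutions.

**Theorem 3.** *There is a set $\Omega\subset(0,\infty)^d$ of full measure such that the following holds under (A1)–(A3) whenever $\omega\in\Omega$.*

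*(a) Every optimal pair of $P(\infty,y_0)$ with finite cost either satisfies $W(t)=O(e^{-ct})$, or has the decay exponent*
$$\frac{k+1}{k-1}\qquad\text{for some }k\in\{2,\dots,d\}.$$

*(b) If the system is linear, each of these exponents occurs.*

*(c) There is $\mu\ge0$, depending only on $f$ and $g$ and equal to zero for linear systems, with the following property. Suppose that*
$$\big(|b|^2+\kappa\mu\big)\max_{u\in U}|u|<\kappa\min_j\omega_j^2. \tag{9}$$
*Then for small $y_0$ the optimal controls of $P(\infty,y_0)$ take values in $U$ and solve the switching problem. Moreover, there is an open set of initial states, with $0$ in its closure, for which every optimal pair has the decay exponent $(d+1)/(d-1)$.*

The proofs follow the adjoint state in a rotating frame. It approaches an $\ell^1$ ball, which is the dual constraint set of the minimum fuel problem (cf. Neustadt, 1964). The integer $k$ counts the nonzero coordinates of its limit. We first collect some auxiliary results.

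Under (A2) and (A3) the pair $(A,b)$ is controllable. By the implicit function theorem, every small state $y$ can be steered to zero in unit time with $\sup|u|\le C|y|$. Hence $P_0(T,y_0)$ is solvable for $T\ge1$ and $|y_0|\le r$. Its solutions satisfy (5), where the last inequality holds for $t\le T-1$.

**Lemma 3.** *Let $|y_0^i|\le r$, $y_0^i\to y_0$ and $T_i\to\infty$, where $T_i=\infty$ is allowed. Then optimal states of $P_0(T_i,y_0^i)$ have a subsequence that converges locally uniformly to an optimal state of $P(\infty,y_0)$. Along it, $W(t)\le\liminf W_i(t)$.*

*Proof.* Pass to a subsequence whose controls converge weakly-$*$. The states converge because (1) is affine in $u$. The costs are lower semicontinuous because $\ell$ is convex.

It remains to see that the upper limit of the optimal values is at most $v_\infty(y_0)$. For this, start from $y_0^i$, apply an optimal control of $P(\infty,y_0)$ until a late time at which its state is small, and then steer to zero. ■

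There are no resonances $\omega_j=\pm\omega_k\pm\omega_l$. So a quadratic change of variables removes the quadratic terms of $f$ (Arnold, 1988, Ch. 5). By controllability, we can scale the resulting coordinates $x\in\mathbb C^d$ so that
$$x_j'=i\omega_jx_j+u+O(|x|^3+|x||u|).$$
We use the real inner product $\langle p,x\rangle=\operatorname{Re}\sum_j\bar p_jx_j$. The tracking term becomes $\frac12\langle Qx,x\rangle+O(|x|^3)$, where $Q$ is real-linear, symmetric and positive definite.

With the adjoint $p$ taken in these coordinates, put
$$\theta_j(t)=e^{-i\omega_jt},\qquad z_j=\theta_jx_j,\qquad q_j=\theta_jp_j.$$
Let $\sigma=\langle p,g\rangle$ be the switching function, which does not depend on the coordinates. Then
$$\begin{aligned}z'&=u\,\theta+O(|z|w),\\ q'&=\lambda Q(t)z+O(\lambda|z|^2+|q|w),\\ \sigma&=\langle q,\theta\rangle+O(|q||z|).\end{aligned} \tag{10}$$
Here $Q(t)$ is $Q$ conjugated by the rotation. It is a trigonometric polynomial whose mean $\bar Q$ is positive definite.

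For $P_0(T,y_0)$ we have $z(T)=0$. For $T=\infty$ this follows from $z\in L^2$ and $z'\in L^1$. Since $|z'|\le Cw$, we obtain
$$|z|\le CW\ \text{ on }[0,T],\qquad W\le C|z|\ \text{ on }[0,T-1]. \tag{11}$$
By (10) and Gronwall's inequality,
$$|z(s)|\le C|z(t)|\quad\text{whenever }u=0\text{ between }s\text{ and }t, \tag{12}$$
whichever of the two times comes first.

Let $L\ge1$ and $\rho_1,\dots,\rho_d\ge0$. We say that $(L,\rho)$ *fills* if, for every $\varphi\in\mathbb R^d$, every closed interval of length $L$ contains a time $s$ with
$$\operatorname{dist}(\omega_js+\varphi_j,2\pi\mathbb Z)\le\rho_j\quad\text{for all }j.$$
The relation between filling times and small divisors is classical (see, e.g., Bourgain *et al.*, 1998). We need the following form.

**Lemma 4.** *There is $C_d$ with the following property. If $(L,\rho)$ does not fill, then some $\nu\in\mathbb Z^d\setminus\{0\}$ satisfies*
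$$L|\nu\cdot\omega|+\sum_j\rho_j|\nu_j|\le C_d. \tag{13}$$

*Proof.* Khintchine's flatness theorem (see Kannan and Lovász, 1988) concerns compact convex subsets of $\mathbb R^d$ without integer points. It states that on such a set some nonzero integer linear form has oscillation bounded in terms of $d$ alone. Apply it to
$$\tfrac1{2\pi}\{\varphi+s\omega+\psi:\ t\le s\le t+L,\ |\psi_j|\le\rho_j\}.\qquad■$$

In particular, if all $\rho_j$ are positive, then $(L,\rho)$ fills for large $L$.

Define
$$K=\Big\{\zeta\in\mathbb C^d:|\zeta|_1:=\sum_j|\zeta_j|\le\kappa\Big\},\qquad E(t)=\int_t^T|z|^2\,ds .$$
The next lemma is the main step. It shows that, up to a correction, the adjoint moves closer to every point of $K$. This is analogous to the Fejér monotonicity of projection algorithms (Bauschke and Borwein, 1996).

**Lemma 5.** *There is $T_0\ge4$ such that, for $T_0\le T\le\infty$ and $|y_0|\le r$, every multiplier of an optimal pair of $P_0(T,y_0)$ has $\lambda>0$. Normalize $\lambda=1$. Then there are uniformly bounded, locally Lipschitz functions $\xi$ and $\Lambda\ge0$ with*
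$$\xi'=\bar Qz,\qquad|\xi-q|\le CW,$$
*and the following properties.*

*(a) $\Lambda'\le-c(E+W^2)$ almost everywhere on $[0,T-1]$.*

*(b) If $(L,\rho)$ fills and $t+L\le T-1$, then*
$$\Lambda(t)\le C\Big(\sum_j\rho_j^2|\xi_j(t)|\Big)^2+CL\big(E(t)+W(t)^2\big).$$

*(c) If $T=\infty$, then $\xi(t)$ converges to a point $q^\infty\in K$, and $|\xi(t)-q^\infty|^2\le C\Lambda(t)$. Uniformly over optimal pairs and multipliers, $\Lambda(t)\to0$ as $t\to\infty$, and $\Lambda(0)\to0$ as $y_0\to0$.*

*Proof.* After replacing $u$ by $-u$ if necessary, the minimum in (2) is attained at some $u_*>0$. Then $\ell(u_*)=\kappa u_*$. Choose $L_0\ge3$ that fills with all $\rho_j=\pi/3$, and put $T_0=L_0+1$.

*Boundedness of the adjoint.* By (10) and (11),
$$|q(s)-q(t)|\le C(\lambda+|q(t)|)W(t),\qquad t\le s\le\min(t+T_0,T). \tag{14}$$
Integrating (3), evaluated at $v=u$, over $[s,s+1]$ gives $|H|\le C(\lambda+|q(s)|)W(s)$. Testing (3) with $v=u_*$ then gives
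$$\langle q(s),\theta(s)\rangle\le\lambda\kappa+C(\lambda+|q(s)|)W(s),\qquad s\le T-1. \tag{15}$$
For $t\le T-T_0$, choose $s\in[t,t+L_0]$ with $\langle q(t),\theta(s)\rangle\ge\frac12|q(t)|_1$. Since $W\le Cr$ is small, (14) and (15) imply $|q(t)|\le C\lambda$. By (14), this bound extends to all times. Thus $\lambda>0$, and we set $\lambda=1$.

*Definition of $\xi$.* Let $S$ be a bounded primitive of $Q(t)-\bar Q$. Then $(q-Sz)'=\bar Qz+R$ with $|R|\le Cw$. The function
$$\xi(t)=q(t)-S(t)z(t)+\int_t^TR\,ds$$
has the stated properties.

*Proof of (a).* For $\zeta\in K$ put $D_\zeta=\frac12\langle\bar Q^{-1}(\xi-\zeta),\xi-\zeta\rangle$. Then $D_\zeta'=\langle\xi-\zeta,z\rangle$, which vanishes at $T$. Comparison with $v=0$ in (3) yields
$$\sigma u\ge\ell(u)\ge\kappa|u|\ge\langle\zeta,\theta\rangle u. \tag{16}$$
Together with (10), this shows that $\langle\xi-\zeta,z'\rangle\ge-CWw$. Hence
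$$D_\zeta''\ge c|z|^2-CWw.$$
Since $w=-W'$, integration from $t$ to $T$ gives $D_\zeta'\le-cE+CW^2$. By (11), $E'\le-cW^2$ on $[0,T-1]$. For a large constant $C_1$, every function $\Lambda_\zeta=D_\zeta+C_1E$ therefore satisfies (a). So does
$$\Lambda=\min_{\zeta\in K}\Lambda_\zeta.$$

*Proof of (b).* Choose $s\in[t,t+L]$ such that
$$\langle\xi(t),\theta(s)\rangle\ge\sum_j|\xi_j(t)|\,(1-\rho_j^2/2).$$
We have $|\xi(s)-\xi(t)|^2\le CLE(t)$. Hence (15) gives
$$|\xi(t)|_1-\kappa\le\sum_j\rho_j^2|\xi_j(t)|+C\sqrt{LE(t)}+CW(t).$$
Since $\operatorname{dist}(\xi,K)\le\max(|\xi|_1-\kappa,0)$, (b) follows.

*Proof of (c).* Given $\varepsilon>0$, choose $L$ that fills with all $\rho_j=\varepsilon$. By (a), (b) and (5),
$$\Lambda'\le-\frac cL(\Lambda-C\varepsilon^4),\qquad\Lambda(0)\le C\varepsilon^4+CL|y_0|.$$
This proves both uniform limits. Next, let $\zeta$ attain the minimum in the definition of $\Lambda(t)$. For $s\ge t$ we have $D_\zeta(s)\le\Lambda_\zeta(s)\le\Lambda(t)$. Thus $|\xi(s)-\xi(t)|^2\le C\Lambda(t)$, and $\xi$ converges to a point of $K$. ■

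**Lemma 6.** *In the setting of Lemma 5, let $a>0$ and $L_1\ge1$. Suppose that*
$$\Lambda(t)\le C_2L^{-4a}+C_2L\big(E(t)+W(t)^2\big)$$
*whenever $L\ge L_1$ and $t+L\le T-1$. Then $W(t)\le Ct^{-1-2a}$, where $C$ depends only on $a$, $L_1$, $C_2$ and the problem data.*

*Proof.* Let $t\le T/2$ with $\Lambda(t)>0$, and put $L=(2C_2/\Lambda(t))^{1/(4a)}$. Since $\Lambda$ is bounded, we may enlarge $C_2$ so that $L\ge L_1$.

If $L>T/4$, then $\Lambda(t)\le CT^{-4a}$. Otherwise the hypothesis and Lemma 5(a) give
$$\Lambda'\le-c\Lambda^{1+1/(4a)}.$$
Since $\Lambda$ is nonincreasing, we conclude that $\Lambda(t)\le Ct^{-4a}$ for $t\le T/2$. For $t<T$, Lemma 5(a) and (11) yield
$$\Lambda(t/4)\ge ct\,E(t/2)\ge ct\int_{t/2}^{3t/4}W^2\,ds\ge ct^2W(t)^2.\qquad■$$

*Proof.* (Theorem 2) Put $a=1/\tau$.

*(i) implies (ii).* Take all $\rho_j=ML^{-a}$. If (13) held, then $|\nu|\le C_dL^a/M$, and (i) would give $L|\nu\cdot\omega|\ge c(M/C_d)^\tau$. For large $M$ this contradicts (13). So $(L,\rho)$ fills for all $L\ge1$, and Lemmas 5(b) and 6 give (8).

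It is clear that (ii) implies (iii).

*(iii) implies (i).* Let $\varphi\in\mathbb R^d$ and let $L$ be large. Consider the initial state
$$z_j(0)=-\varepsilon e^{i\varphi_j},\qquad\varepsilon=ML^{-1-2a},$$
and an optimal pair that satisfies (8). Then $W\le C\varepsilon$. By (8) and (11), we can fix $M$, independently of $L$ and $\varphi$, so that $|z(L)|\le\varepsilon/2$. Integration of (10) gives
$$\int_0^L|u|\,dt\ge\frac\varepsilon3,\qquad\int_0^\infty u\,\theta_j\,dt=\varepsilon e^{i\varphi_j}+O(\varepsilon^2). \tag{17}$$
For all $t$ we also have
$$|q(t)-q^\infty|\le CW(0)+C\int_0^\infty W\,ds\le CL^{-2a}.$$
Using (16), (17) and $|q^\infty|_1\le\kappa$, we obtain
$$\kappa\int_0^\infty|u|\,dt\le\int_0^\infty\sigma u\,dt\le\Big\langle q^\infty,\int_0^\infty u\theta\,dt\Big\rangle+C\varepsilon L^{-2a}\le\kappa\varepsilon+C\varepsilon L^{-2a}.$$
On the other hand, (17) gives $\int_0^\infty u\cos(\omega_jt+\varphi_j)\,dt=\varepsilon+O(\varepsilon^2)$ for each $j$. Subtraction yields
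$$\int_0^\infty|u|\sum_j\big(1-|\cos(\omega_jt+\varphi_j)|\big)\,dt\le C\varepsilon L^{-2a}.$$
By the first part of (17), there is $t\in[0,L]$ with
$$\operatorname{dist}(\omega_jt+\varphi_j,\pi\mathbb Z)\le CL^{-a}\quad\text{for all }j.$$

Given $\nu\in\mathbb Z^d\setminus\{0\}$, choose $\varphi$ with $\nu\cdot\varphi=\pi/2$. Then
$$\pi/2\le L|\nu\cdot\omega|+C|\nu|L^{-a}.$$
Taking $L=(C'|\nu|)^\tau$ with a large constant $C'$ proves (i). ■

**Remark 3.** By Lemma 3, the estimate (8) for finite horizons alone already implies (iii), and hence (i).

*Proof.* (Theorem 3) We first define $\Omega$. It consists of the rationally independent vectors that have the following two properties for every $I\subset\{1,\dots,d\}$ with $k=|I|\ge2$.

**(D1)** For $0<a<1/(k-1)$ and $M>0$, only finitely many nonzero $\nu\in\mathbb Z^d$ satisfy both $|\nu_j|\le M$ for $j\notin I$ and $|\nu\cdot\omega|\le M|\nu|^{-1/a}$.

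**(D2)** For $a>1/(k-1)$ and $\Delta_0>0$,
$$\inf_{\Delta\ge\Delta_0}\ \Delta^a\max_{j\in I}\operatorname{dist}(\omega_j\Delta,\pi\mathbb Z)>0.$$

Both hold almost everywhere by the Borel–Cantelli lemma, since it suffices to consider rational $a$ and integer $M$. For (D1), each $\nu$ affects a set of frequencies of locally $O(|\nu|^{-1-1/a})$ measure, and $1+1/a>k$.

For (D2), fix $i\in I$. Bounded values of $\Delta$ are covered by rational independence. A failure for unbounded $\Delta$ gives infinitely many positive integers $l$ with $\operatorname{dist}(l\omega_j/\omega_i,\mathbb Z)\le l^{-a}$ for all $j\in I$. This happens only on a null set, because $\sum_l l^{-a(k-1)}<\infty$.

(a) By Remark 2 we may assume $0<|y_0|\le r$. Fix a multiplier and write
$$q_j^\infty=|q_j^\infty|e^{i\varphi_j},\qquad I=\{j:q_j^\infty\ne0\},\qquad k=|I|.$$
Let $Z$ be the essential support of $u$. By (12), $Z$ is not empty. If $Z$ is bounded, (12) also shows that the state vanishes from the time $\max Z$ on.

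By (16) and continuity, $|\sigma|\ge\kappa$ on $Z$. Consequently,
$$\kappa-\sum_j|q_j^\infty|\,|\cos(\omega_jt+\varphi_j)|\le C\big(W(t)+|\xi(t)-q^\infty|\big),\qquad t\in Z. \tag{18}$$
Letting $t\to\infty$ in $Z$, or taking $t=\max Z$, we see that $|q^\infty|_1=\kappa$. In particular, $k\ge1$.

*Upper bounds.* Take $\rho_j=\varrho$ for $j\in I$ and $\rho_j=\varrho_0$ for $j\notin I$. By Lemma 5(c), $|\xi_j|^2\le C\Lambda$ for $j\notin I$. For a fixed small $\varrho_0>0$, these coordinates can be absorbed in Lemma 5(b). Whenever $(L,\rho)$ fills, we thus have
$$\Lambda\le C\varrho^4+CL(E+W^2). \tag{19}$$

If $k=1$, take $\varrho=0$. Then (13) confines $\nu$ to a finite set independent of $L\ge1$. Hence $(L,\rho)$ fills for a fixed large $L$. By (19) and Lemma 5(a), $\Lambda$ decays exponentially. So does $W$, because $\Lambda(t)\ge cW(t+1)^2$.

If $k\ge2$, take $\varrho=L^{-a}$ with $0<a<1/(k-1)$. By (D1), inequality (13) again confines $\nu$ to a finite set independent of $L$. So $(L,\rho)$ fills for all large $L$, and Lemma 6 gives
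$$W(t)\le C_a\,t^{-1-2a}\qquad\text{for every }0<a<\frac1{k-1}. \tag{20}$$
The constants in both upper bounds do not depend on the optimal pair.

*Lower bound.* Let $k\ge2$ and let $Z$ be unbounded. In this step constants may depend on the optimal pair. Suppose that $W(t)\le Ct^{-1-2a}$ for some $a>1/(k-1)$. By (18),
$$\max_{j\in I}\operatorname{dist}(\omega_jt+\varphi_j,\pi\mathbb Z)^2\le C\Big(W(t)+\int_t^\infty W\,ds\Big),\qquad t\in Z. \tag{21}$$
The right-hand side tends to zero. Hence the complement of $Z$ has components $(s,t)$ with $s\to\infty$ whose lengths are at least some $\Delta_0>0$.

For such a component, (11) and (12) give $W(s)\le CW(t)$. The right-hand side of (21) is therefore at most $Ct^{-2a}$ at *both* endpoints $s$ and $t$. Thus $\Delta=t-s\in[\Delta_0,t]$ satisfies
$$\max_{j\in I}\operatorname{dist}(\omega_j\Delta,\pi\mathbb Z)\le Ct^{-a}.$$
For large $t$ this contradicts (D2) with an exponent between $1/(k-1)$ and $a$.

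So for $k\ge2$, either the state reaches zero in finite time, or the decay exponent equals $1+2/(k-1)$. This proves (a).

(b) For a linear system the coordinates $x$ are linear in $y$, and $z'=u\theta$. The function $v_\infty$ is convex and continuous near zero. By (16), $v_\infty(x)\ge-\langle\zeta,x\rangle$ for $\zeta\in K$. Optimal states are unique by strict convexity, and by Lemma 3 they depend continuously on the initial state.

Fix a small $s>0$. For $\zeta\in\partial K$, let $x(\zeta)$ minimize
$$v_\infty(x)+(1+s)\langle\zeta,x\rangle+|x|^2$$
over the ball $|y|\le r$. The minimizer is unique and continuous in $\zeta$. It satisfies $|x(\zeta)|\le s|\zeta|$, so it is an interior point.

Apply the maximum principle on each finite interval, with free initial state and fixed terminal state. This provides a multiplier with
$$\lambda=1,\qquad q(0)=(1+s)\zeta+2x(\zeta).$$
We have $x(\zeta)\ne0$, since otherwise $q\equiv(1+s)\zeta\notin K$. Hence $q^\infty\in\partial K$.

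By Lemma 5(c), the map $\zeta\mapsto q^\infty$ is continuous, and it is uniformly close to the identity if $s$ is small. As a self-map of the topological sphere $\partial K$ it has degree one, so it is onto.

Given $k\ge2$, prescribe $q^\infty$ with exactly $k$ nonzero coordinates. Choose the phases so that no real $t$ satisfies $\omega_jt+\varphi_j\in\pi\mathbb Z$ for all $j\in I$. This excludes only a null set of phases. Then (18) rules out arrival in finite time, and the decay exponent is $(k+1)/(k-1)$.

(c) Let $[f,g]=Dg\,f-Df\,g$. In the original coordinates,
$$\sigma'=\langle p,[f,g](y)\rangle+\langle y,g(y)\rangle,$$
$$\sigma''=\langle p,A^2b\rangle+u\big(|b|^2+\langle p,[g,[f,g]](0)\rangle\big)+O(|y|).$$
Let $\mu$ be the largest modulus of the $x$-coordinates of the tangent vector $[g,[f,g]](0)$.

If $y=0$, $q\in K$ and $\sigma=\pm\kappa$, then
$$\pm\langle p,A^2b\rangle=-\sum_j\omega_j^2|q_j|\le-\kappa\min_j\omega_j^2.$$
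For small $y_0$, Lemma 5(c) shows that $y$ stays close to $0$ and $q$ stays close to $K$. By (9) and compactness,
$$|\sigma|''\le-c\quad\text{almost everywhere on }\{t:|\sigma(t)|>\kappa-c\}. \tag{22}$$

All slopes of $\ell$ have modulus at least $\kappa$. By (22), $\sigma$ equals one of these finitely many slopes only on a null set. At all other times the maximizer in (3) is a vertex of the graph of $\ell$. Thus $u\in U$ and $\ell(u)=\gamma(u)$ almost everywhere.

Next, suppose that $y_0\ne0$ and $t_*=\max Z<\infty$. For $t\ge t_*$ we have $\sigma(t)=\langle q^\infty,\theta(t)\rangle$. The modulus of this trigonometric polynomial attains its global maximum $\kappa$ at $t_*$, so $\sigma'(t_*)=0$. By (22), $|\sigma|<\kappa$ in a punctured neighborhood of $t_*$. This contradicts $t_*\in Z$. So the state never reaches zero.

Finally, by the upper bounds in (a), there are $\beta>(d+1)/(d-1)$ and $C_0$ such that $W(t)\le C_0t^{-\beta}$ whenever $k<d$. Let $\mathcal F$ be the set of initial states in a small closed ball that have an optimal pair with this bound. By Lemma 3, $\mathcal F$ is closed.

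If $\mathcal F$ contained a neighborhood of zero, Theorem 2 would give (i) with $\tau=2/(\beta-1)<d-1$. This contradicts Dirichlet's theorem. The complement of $\mathcal F$ in the open ball is therefore open and has zero in its closure. Every optimal pair starting there has $k=d$ and does not reach zero. Its decay exponent is $(d+1)/(d-1)$. ■

The lower bound in Theorem 1 uses initial states that depend on $T$. Under (A3), it holds for each fixed small nonzero initial state.

**Proposition 1.** *Assume (A1)–(A3) and $0<|y_0|\le r$. For all sufficiently large $T$, depending on $y_0$, every optimal pair of $P(T,y_0)$ satisfies*
$$c/T\le W(T/2)\le C/T.$$

*Proof.* The upper bound is Theorem 1(b). By (12), the zero control costs at least $cT|y_0|^2$, so it is not optimal for large $T$.

Let $t_*$ be the last point of the essential support of $u$. Then $|\sigma(t_*)|\ge\kappa$, while $q(T)=0$. By (10) and Gronwall's inequality, $\int_{t_*}^T|z|\,dt\ge c$. By (12), this implies $\int_{T/2}^T|z|\,dt\ge c$. The Cauchy–Schwarz inequality gives the lower bound. ■

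## 4. Examples

**Example 1.** Consider the chain of integrators $x^{(N)}=u$ with $U=\{-1,0,1\}$ and $\gamma(u)=u^2$. By Theorem 1, the worst-case interior decay has the exact order $T^{1-2N}$. Thus every odd power of $1/T$ occurs. With unconstrained controls and the same quadratic cost, the decay is exponential. ♦

**Example 2.** The planar motion of a satellite relative to a circular orbit is described by the Hill–Clohessy–Wiltshire equations
$$x_1''=3x_1+2x_2'+u_1,\qquad x_2''=-2x_1'+u_2.$$
On–off thrusters correspond to $U=\{-1,0,1\}^2$. The eigenvalues $\pm i$ are simple, so $N=1$. The worst-case interior decay has exactly the order $1/T$, and this remains true when smooth higher-order terms are added. ♦

**Example 3.** Let $d$ pendulums of lengths $l_j$ hang from a trolley whose acceleration takes the values $0$ and $\pm\bar u$:
$$l_j\psi_j''=-g_0\sin\psi_j-u\cos\psi_j,\qquad\omega_j=\sqrt{g_0/l_j}.$$
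Let $\gamma(\pm\bar u)=1$, so that the running time of the motor is penalized. If the frequencies are rationally independent, then (A1)–(A3) hold. Condition (9) holds for small $\bar u$.

Without a terminal constraint, the interior decay has the order $1/T$. If the pendulums must be at rest at the terminal time, Theorem 2 gives the following uniform estimates for $W(t)$.

| Frequencies | Best uniform power bound |
|---|---|
| $d=2$, $\omega_2/\omega_1=\sqrt2$ | $t^{-3}$ |
| $d=3$, $\omega$ proportional to $(1,2^{1/3},2^{2/3})$ | $t^{-2}$ |
| $d=2$, $\omega_2/\omega_1$ a Liouville number | $t^{-1}$ |

In the first two cases, condition (i) with $\tau=d-1$ follows by taking the field norm of a nonzero algebraic integer. In the last case the bound $C/t$ follows from $W'\le-cW^2$, which is a consequence of (5). ♦

## 5. Conclusion

For finite control sets, the interior decay without terminal constraints is determined by the linearized drift. Under (A1) and (A2), its worst-case order is exponential or an odd power of $1/T$. In particular, the order $1/T$ of Gugat and Lazar (2023) is the exact worst-case order whenever there is a simple imaginary eigenvalue, although the quadratic cheap control condition fails there.

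For undamped oscillators with one input and rationally independent frequencies, a prescribed terminal state or an infinite horizon leads to a different law. Uniform power estimates are then equivalent to Diophantine conditions. For almost all frequencies, infinite-horizon solutions have only finitely many possible decay exponents.

Our results concern finite-dimensional systems. It remains open which rates occur for wave equations with finite control sets, where infinitely many frequencies compete for the same pulses.
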